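\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The Sharp Loss Threshold for Local Convergence\\ of Over-Parameterized Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-layer student network of arbitrary width, with nonnegative output weights, is fitted under Gaussian inputs to a teacher $\sum_{i=1}^r a_i|v_i^\top x|$. The teacher has weights $a_i\ge1$, and its neurons are separated by an angle $\Delta$. We prove that every critical point of the population squared loss has loss either zero or
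$\Omega(\Delta^3/\log^{3/2}r)$,
and that gradient descent started below this level converges to zero loss. The previous threshold was polynomially small in $r$. We also construct teachers with a critical point of positive loss
$O(\Delta^3/\log^{3/2}r)$
at every student width $m\ge r$, so the threshold is optimal up to an absolute constant. The threshold extends to arbitrary output signs when $m=r$, and to ReLU networks with a linear skip connection.
\end{abstract}

\section{Introduction}

In the teacher--student model, labels are produced by a fixed two-layer network with $r$ neurons, and a second network with $m$ neurons is trained on them. We use the formulation of Zhou, Ge, and Jin~\cite{zgj21}. The teacher, the student, and the population loss are
\[
f_*(x):=\sum_{i=1}^r a_i|v_i^\top x|,
\qquad
f_W(x):=\sum_{j=1}^m\|w_j\|\,|w_j^\top x|,
\qquad
L(W):=\frac12\E[(f_W(x)-f_*(x))^2],
\]
where $x\sim\mathcal N(0,I_d)$ and the $v_i$ are unit vectors. The factor $\|w_j\|$ is an output weight tied to the hidden weight. We scale the teacher so that every $a_i\ge1$, and we write $A:=\sum_i a_i$. The absolute value is twice the even part of the ReLU, and Section~\ref{sec:relu} treats the ReLU itself.

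A neuron depends on its direction only up to sign. Let $\angle(w,w')\in[0,\pi/2]$ be the angle between the lines spanned by $w$ and $w'$. The teacher is \emph{$\Delta$-separated} if $\angle(v_i,v_{i'})\ge\Delta>0$ for all $i\ne i'$. This allows $r$ to be exponentially large in $d$.

Teacher--student losses are not convex. For the ReLU they have spurious local minima even when the teacher is orthonormal~\cite{ss18}, and for $m>r$ convexity fails even near the global minima~\cite{sys21}. Local convergence is therefore stated through a \emph{loss threshold}: a number $\tau$ such that gradient descent with a small step drives the loss to zero from every $W$ with $L(W)\le\tau$. The threshold says how accurate an initialization, or a first phase of training, has to be. It lies below every positive critical value of $L$. We answer the following question.
\begin{center}
{\it How large is the loss threshold of a $\Delta$-separated teacher with $r$ neurons?}
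\end{center}

Local convergence has been proved under several sets of hypotheses. Zhong, Song, Jain, Bartlett, and Dhillon~\cite[Section~4]{zsj17} and Zhang, Yu, Wang, and Gu~\cite{zywg19} take $m=r$ and linearly independent teacher neurons, which forces $r\le d$. Their curvature bounds involve a product of singular-value ratios and can be exponentially small in $r$. Xu and Du~\cite{xd23} allow any $m$ for a teacher with one neuron. Chizat~\cite{chi22}, Akiyama and Suzuki~\cite{as21}, and Zhou and Ge~\cite{zg24} analyze over-parameterized students after adding a regularizer to the loss.

The closest result is that of Zhou, Ge, and Jin~\cite{zgj21}. For the loss above and every $m\ge r$, they obtained a threshold
\[
\tau=\mathrm{poly}(\Delta/r),
\]
which also deteriorates with $\max_i a_i$. One of their ingredients is the bound $\lambda_{\min}(H)=\Omega(\Delta^3/r^3)$~\cite[Lemma~10]{zgj21}, where $H\in\R^{rd\times rd}$ has blocks $\E[\sgn(v_i^\top x)\sgn(v_{i'}^\top x)xx^\top]$. Up to a change of variables, $H$ is the Hessian at the teacher when $m=r$.

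We show that the worst-case threshold has order
\[
\lambda:=\frac{\Delta^3}{(\log r)^{3/2}}.
\]
Thus the width of the teacher enters only through its logarithm, while the dimension, the width of the student, and the largest teacher weight do not enter at all. The proof also gives the optimal bound $\lambda_{\min}(H)=\Omega(\lambda)$.

The argument splits the residual by Hermite degree. At high degrees the teacher neurons decouple, by a block version of the diagonal-dominance argument that Song~\cite{son26} gave for NTK Gram matrices. At low degrees the errors at the $r$ teacher neurons can add coherently, and bounding them separately loses a power of $r$. We cancel their leading terms with a trapezoid identity, applied at a different scale around each teacher neuron. The matching example has one neuron that can be extrapolated from $\Theta(\log r)$ surrounding shells of neurons.

\begin{theorem}[combination of Lemma~\ref{lem:lower} and Lemma~\ref{lem:upper}]
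\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all $r\ge2$. For every $d$, every $m$, and every $\Delta$-separated teacher,
\[
L(W)\le c\lambda
\quad\Longrightarrow\quad
\|\nabla L(W)\|_F\ge\frac{c}{\sqrt A}\,L(W).
\]
Gradient descent with step $c/A$, started at any such $W$, satisfies $L(W_t)\le CA^2/t$. On the other hand, for every $0<\Delta\le1/2$ there is a $\Delta$-separated teacher with all $a_i=1$ such that, for every $m\ge r$, the loss has a critical point with $0<L(W)\le C\lambda$.
\end{theorem}

The critical points in the second part may be saddles. They show that no larger threshold is valid for all starting points.

\section{Proofs of the Threshold Bounds}
\label{sec:proofs}

The symbols $\lesssim$, $\asymp$, $O(\cdot)$, and $C$ hide absolute constants. We fix a sufficiently large absolute constant $M$. The hidden constants in the proofs do not depend on $M$. Let $N$ be the least even integer with $N\ge M\Delta^{-2}\log r$, and put
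\[
\rho:=N^{-1/2},\qquad \eta:=\exp(-N\Delta^2/32).
\]
For large $M$,
\begin{equation}
\label{eq:parameters}
\rho\le\Delta/4,\qquad N\Delta^2\ge32,\qquad \eta\le\frac1{Mr},\qquad \rho^3\ge(2M)^{-3/2}\lambda.
\end{equation}

Let $\Phi(w)$ be the function $x\mapsto|w^\top x|$ in the Gaussian space $L^2$. The map $\Phi$ is $C^1$ away from $0$, with $D\Phi(w)h=\sgn(w^\top x)h^\top x$. Only even Hermite degrees occur in $\Phi(w)$, and \emph{the index $n$ always ranges over even integers}. The component of degree $n$ is identified isometrically with $\sqrt{c_n}\,\psi_n(w)$, where
\[
\psi_n(w):=\|w\|^{1-n}w^{\otimes n},
\qquad
\sum_{n\ge0}c_nt^n=\frac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big).
\]
The second derivative of the last function is $\frac2\pi(1-t^2)^{-1/2}$, so $c_n\asymp(n+1)^{-5/2}$. In particular, $\sum_{n\ge N}c_n$ and $\sum_{N\le n\le2N}c_n$ both have order $\rho^3$.

Let $P$ be the projection onto degrees at most $16N$, and let $Q:=I-P$. Define
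\[
K_n(w,w'):=\langle\psi_n(w),\psi_n(w')\rangle,
\qquad
K:=\sum_{n\ge0}c_nK_n,
\qquad
K_>:=\sum_{n>16N}c_nK_n.
\]
Then $K(w,w')=\langle\Phi(w),\Phi(w')\rangle$ and $K_>(w,w')=\langle Q\Phi(w),\Phi(w')\rangle$. Derivatives of kernels are taken jointly in $(w,w')$.

\begin{lemma}[Kernel estimates]
\label{lem:kernel}
In the region $1\le\|w\|,\|w'\|\le2$, with $\theta:=\angle(w,w')$, the following hold.
\begin{enumerate}
\item[(a)] $\|D^kP\Phi(w)\|\lesssim\rho^{3/2-k}$ for $k\in\{2,3\}$.
\item[(b)] $K$ and $K_>$ are $C^2$, and their second derivatives are $O(1)$-Lipschitz along segments in the region. Moreover, $\|D^2K_>\|\lesssim\rho\exp(-4N\theta^2)$.
\item[(c)] If $\theta\ge\Delta/2$, $n\ge N$, and $k\le4$, then $\|D^kK_n\|\lesssim\eta\,n^{k/2}e^{-n/N}$ and $\|D^kK_>\|\lesssim\eta\rho^{3-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $K_n=\|w\|\|w'\|t^n$ with $t:=w^\top w'/(\|w\|\|w'\|)$. The function $t$ has bounded derivatives, $\|Dt\|\lesssim\theta$, and $|t|=\cos\theta\le e^{-\theta^2/2}$. Let $k\le6$. By the chain and product rules, $D^kK_n$ is a sum of $O(1)$ terms, each bounded by
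\[
Cn^l|t|^{n-l}\theta^{\max\{2l-k,0\}}
\qquad\text{for some }0\le l\le\min\{k,n\}.
\]
Indeed, if at most $k$ derivatives are spread over $l$ differentiated copies of $t$, then at least $2l-k$ copies receive exactly one. Powers of $\sqrt n\,\theta$ are absorbed by $e^{-n\theta^2/4}$, so
\begin{equation}
\label{eq:derivatives}
\|D^kK_n\|\lesssim(n+1)^{k/2}e^{-n\theta^2/4},
\qquad
\|D^3K_n\|\lesssim(1+n+n^2\theta)e^{-n\theta^2/4}.
\end{equation}

For (a), we have $\|D^kP\Phi(w)\|^2\le\sum_{n\le16N}c_n\|D^{2k}K_n(w,w)\|\lesssim N^{k-3/2}$.

For (b), the first bound in \eqref{eq:derivatives} shows that the series of derivatives of order at most two converge uniformly, and it gives the estimate on $D^2K_>$. The second bound gives
\[
\sum_n c_n\|D^3K_n\|\lesssim1+\theta\sum_{n\ge2}n^{-1/2}e^{-n\theta^2/4}\lesssim1.
\]
Hence the second derivatives of the partial sums, and of their limits, are $O(1)$-Lipschitz.

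For (c), use $e^{-n\theta^2/4}\le e^{-n\Delta^2/16}\le\eta e^{-n/N}$ in \eqref{eq:derivatives}, and then sum over $n>16N$.
\end{proof}

For $n\ge N$, define a linear map $V_{i,n}$ on $\R^d$ by
\[
V_{i,n}(\alpha v_i+b):=\alpha v_i^{\otimes n}+n^{-1/2}D\psi_n(v_i)b,
\qquad \alpha\in\R,\quad b\perp v_i.
\]
Here $D\psi_n(v_i)b$ is the sum of the $n$ mutually orthogonal tensors obtained by replacing one factor of $v_i^{\otimes n}$ with $b$. Thus $V_{i,n}$ is an isometry. Put $V_n(h_1,\ldots,h_r):=\sum_iV_{i,n}h_i$. The next proof is the block form of the argument in~\cite[Lemma~2.1]{son26}.

\begin{lemma}[Diagonal dominance]
\label{lem:gram}
For $n\ge N$ we have $\|V_n^*V_n-I\|\lesssim1/M$. Consequently, $\lambda_{\min}(H)\gtrsim\rho^3$.
\end{lemma}

\begin{proof}
For $i\ne i'$, the block $V_{i,n}^*V_{i',n}$ is assembled from $K_n$, $n^{-1/2}DK_n$, and $n^{-1}D^2K_n$ at $(v_i,v_{i'})$. By Lemma~\ref{lem:kernel}(c), its norm is $O(\eta)$. The diagonal blocks are identities, so $\|V_n^*V_n-I\|\lesssim r\eta\le1/M$.

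If $h_i=\alpha_iv_i+b_i$ with $b_i\perp v_i$, then $D\psi_n(v_i)h_i=V_{i,n}(\alpha_iv_i+\sqrt n\,b_i)$. Therefore
\[
h^\top Hh=\Big\|\sum_iD\Phi(v_i)h_i\Big\|^2
\ge\frac12\sum_{n\ge N}c_n\sum_i\|h_i\|^2
\gtrsim\rho^3\|h\|^2.\qedhere
\]
\end{proof}

Now fix $W$. Zero neurons affect neither the loss nor the norm of its gradient, so we discard them. Write $p_j:=\|w_j\|^2$, $u_j:=w_j/\|w_j\|$, and $\theta_{ij}:=\angle(v_i,u_j)$. The residual, its moment tensors, and its squared norm are
\[
F:=f_W-f_*,
\qquad
T_n:=\sum_jp_ju_j^{\otimes n}-\sum_ia_iv_i^{\otimes n},
\qquad
\cE:=2L(W)=\sum_nc_n\|T_n\|^2.
\]
We assign to the $i$th teacher neuron the share
\begin{equation}
\label{eq:share}
X_i:=\frac{\cE}{r}+\sum_{n\ge N}c_n\|V_{i,n}^*T_n\|^2.
\qquad\text{By Lemma~\ref{lem:gram},}\quad
\sum_iX_i\le3\cE.
\end{equation}

The clusters $S_i:=\{j:\tan\theta_{ij}\le\rho\}$, $1\le i\le r$, are disjoint. Let $S_0$ contain the remaining student neurons. For $j\in S_i$, replace $u_j$ by $-u_j$ if necessary and write
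\[
p_ju_j=q_j(v_i+z_j),\qquad 0<q_j\le p_j,\qquad z_j\perp v_i,\qquad \|z_j\|=\tan\theta_{ij}\le\rho.
\]
Define
\[
\alpha_i:=\sum_{j\in S_i}q_j-a_i,
\qquad
b_i:=\sum_{j\in S_i}q_jz_j,
\qquad
s_i:=\sum_{j\in S_i}q_j\|z_j\|^2,
\]
and
\[
Y_i:=|\alpha_i|+\frac{\|b_i\|}{\rho}+\frac{s_i}{\rho^2},
\qquad
\omega_i:=\sum_{j\in S_0}p_j\cos^{2N}\theta_{ij}.
\]
For a function $G$, put $\sigma_i(G):=\sum_{j\in S_i}q_jG(v_i+z_j)-a_iG(v_i)$. Then $F=\sum_i\sigma_i(\Phi)+\sum_{j\in S_0}p_j\Phi(u_j)$. If $G$ is $C^2$, Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
\|\sigma_i(G)\|\le Y_i\max_{k\le2}\ \sup_{z\perp v_i,\ \|z\|\le\rho}\rho^k\|D^kG(v_i+z)\|.
\end{equation}

\begin{lemma}[Cluster estimates]
\label{lem:cluster}
For every $W$ and every $i$,
\begin{gather}
Y_i+\omega_i\lesssim\sqrt{X_i/\rho^3},
\qquad
\sum_{i'}Y_{i'}+\sum_{j\in S_0}p_j\lesssim r\sqrt{X_i/\rho^3},
\label{eq:moments}\\
\sum_{j,j'\in S_i:\ \|z_j\|\le\|z_{j'}\|}q_jq_{j'}\|z_j\|^2\|z_{j'}\|\lesssim X_i.
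\label{eq:pairs}
\end{gather}
\end{lemma}

\begin{proof}
Remove the terms $\sigma_{i'}(\psi_n)$, $i'\ne i$, from $T_n$ and apply $V_{i,n}^*$. The result is $y_nv_i+h_n$, where
\[
y_n:=\sum_{j\in S_i\cup S_0}p_j\cos^n\theta_{ij}-a_i,
\qquad
h_n:=\sqrt n\sum_{j\in S_i\cup S_0}p_j(u_j^\top v_i)^{n-1}(I-v_iv_i^\top)u_j.
\]
By \eqref{eq:taylor} and Lemma~\ref{lem:kernel}(c), each removed term satisfies
$\|V_{i,n}^*\sigma_{i'}(\psi_n)\|\lesssim\eta(n/N)e^{-n/N}Y_{i'}\le\eta Y_{i'}$. Hence
\begin{equation}
\label{eq:Z}
Z_i:=\sum_{n\ge N}c_n(y_n^2+\|h_n\|^2)\lesssim X_i+\eta^2r\rho^3\sum_{i'}Y_{i'}^2.
\end{equation}

Since $c_n\lesssim c_{2n}$, we have $\sum_{n\ge N}c_n(y_n-y_{2n})^2\lesssim Z_i$. Every summand in
\[
y_n-y_{2n}=\sum_{j\in S_i\cup S_0}p_j\cos^n\theta_{ij}\,(1-\cos^n\theta_{ij})
\]
is nonnegative. Recall that $\cos^n\theta=(1+\tan^2\theta)^{-n/2}$. If $j\in S_i$ and $n\|z_j\|^2\le2$, the summand is $\gtrsim q_jn\|z_j\|^2$. If $j\in S_0$ and $N\le n\le2N$, it is $\gtrsim p_j\cos^{2N}\theta_{ij}$. The degrees $N\le n\le2N$ therefore give
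\begin{equation}
\label{eq:second}
\rho^3(Ns_i+\omega_i)^2\lesssim Z_i.
\end{equation}

Next expand the squares $(y_n-y_{2n})^2$. For a pair in $S_i$ with $0<\|z_j\|\le\|z_{j'}\|$, keep the degrees between $\|z_{j'}\|^{-2}$ and $2\|z_{j'}\|^{-2}$, all of which are at least $N$. Over these degrees $\sum c_nn^2\gtrsim\|z_{j'}\|^{-1}$. So the left side of \eqref{eq:pairs} is $O(Z_i)$.

For $4N\le n\le8N$, a neuron $j\in S_i$ contributes $q_j(1+O(N\|z_j\|^2))$ to $y_n$ and $\sqrt n\,q_jz_j(1+O(N\|z_j\|^2))$ to $h_n$. For these degrees we also have $\sqrt n\sin\theta\cos^{n-1}\theta\lesssim\cos^{2N}\theta$. It follows that
\[
|y_n-\alpha_i|+\|h_n-\sqrt n\,b_i\|\lesssim Ns_i+\omega_i.
\]
Summing the squares with weights $c_n$ and using \eqref{eq:second}, we obtain $\rho^3(Y_i+\omega_i)^2\lesssim Z_i$.

Now sum this over $i$. By \eqref{eq:share} and \eqref{eq:Z},
\[
\rho^3\sum_iY_i^2\lesssim\cE+M^{-2}\rho^3\sum_iY_i^2.
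\]
For large $M$, this gives $\rho^3\sum_iY_i^2\lesssim\cE$. Substituting in \eqref{eq:Z} yields $Z_i\lesssim X_i+\cE/r\lesssim X_i$. This proves \eqref{eq:pairs} and the first bound in \eqref{eq:moments}.

Finally, $T_0=\sum_jp_j-A$ and $q_j\le p_j$ imply $\sum_{j\in S_0}p_j\le|T_0|+\sum_{i'}|\alpha_{i'}|$. We have $|T_0|\lesssim\sqrt{\cE}$ and $\sum_{i'}Y_{i'}\lesssim\sqrt{r\cE/\rho^3}$. Since $\cE\le rX_i$, the second bound in \eqref{eq:moments} follows.
\end{proof}

In particular, a small loss forces recovery of the teacher:
\[
\sum_i\Big\|\sum_{j\in S_i}p_ju_j-a_iv_i\Big\|^2=\sum_i(\alpha_i^2+\|b_i\|^2)\lesssim\cE/\rho^3.
\]

We turn to the gradient. The function $R(w):=\langle F,\Phi(w)\rangle$ is even and homogeneous of degree one, so $R(w)=w^\top\nabla R(w)$. Put $\gamma_j:=\|\nabla R(u_j)\|$ and $\Gamma_i:=\sum_{j\in S_i}q_j\gamma_j$. Differentiating the loss gives
\begin{equation}
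\label{eq:gradient}
\nabla_{w_j}L=\|w_j\|(I+u_ju_j^\top)\nabla R(w_j),
\qquad\text{so}\qquad
\|\nabla L\|_F^2\ge\sum_jp_j\gamma_j^2.
\end{equation}
Expanding one factor of $\langle F,F\rangle$ gives
\begin{equation}
\label{eq:energy}
\cE=\sum_jp_jR(u_j)-\sum_ia_iR(v_i).
\end{equation}
The gradient controls the first sum. We will show that the second sum accounts for little more than half of $\cE$, up to terms that the gradient also controls.

As in~\cite{zgj21}, we use the fact that the Taylor remainder of a neuron is a nonnegative function of $x$. For $j\in S_i$, this remainder is
\[
\Psi_j:=\Phi(v_i+z_j)-\Phi(v_i)-D\Phi(v_i)z_j
=|(v_i+z_j)^\top x|-\sgn(v_i^\top x)(v_i+z_j)^\top x\ge0.
\]
Define
\[
\delta_i:=(X_i/a_i^2)^{1/3},
\quad
S_i^{\inn}:=\{j\in S_i:\|z_j\|\le M\delta_i\},
\quad
\beta_i^{\inn}:=\sum_{j\in S_i^{\inn}}q_j\Psi_j,
\quad
\Xi_i:=\langle Q\beta_i^{\inn},F\rangle.
\]

\begin{lemma}[Estimate at one teacher neuron]
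\label{lem:local}
Suppose that $0<\cE\le M^{-18}\rho^3$. Then, for every $i$,
\[
\Xi_i\ge\|\beta_i^{\inn}\|^2-\frac{CX_i}{M},
\qquad
-2a_iR(v_i)\le\Xi_i+C\Big(\frac{X_i}{\sqrt M}+\Gamma_i\Big).
\]
\end{lemma}

\begin{proof}
We drop the index $i$ and put $S^{\out}:=S\setminus S^{\inn}$. Note that $X=a^2\delta^3$.

\medskip\noindent\emph{Step 1: the shape of the cluster.}
Since $a\ge1$ and $X\le3\cE$, we have $\delta\lesssim M^{-6}\rho$. By \eqref{eq:moments},
\begin{equation}
\label{eq:sizes}
|\alpha|\lesssim M^{-9},
\qquad
\|b\|\lesssim\sqrt{X/\rho}=a\delta\sqrt{\delta/\rho}\lesssim M^{-3}a\delta,
\qquad
s\lesssim\sqrt{X\rho}.
\end{equation}
The total weight of $S$ is $a+\alpha\le2a$. By \eqref{eq:pairs}, the neurons with $\|z_j\|>t$ have total weight $O(a(\delta/t)^{3/2})$. Integrating this tail bound gives
\begin{equation}
\label{eq:tails}
\sum_{j\in S}q_j\|z_j\|\lesssim a\delta,
\qquad
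\sum_{j\in S^{\out}}q_j\lesssim\frac{a}{M^{3/2}},
\qquad
\sum_{j\in S^{\out}}q_j\|z_j\|\lesssim\frac{a\delta}{\sqrt M}.
\end{equation}
Let $\bar q:=\sum_{j\in S^{\inn}}q_j$ and $\bar z:=\bar q^{-1}\sum_{j\in S^{\inn}}q_jz_j$. Since $\bar q\bar z=b-\sum_{j\in S^{\out}}q_jz_j$, we obtain
\begin{equation}
\label{eq:center}
\bar q=a(1+O(M^{-3/2})),
\qquad
\|\bar z\|\lesssim\delta/\sqrt M.
\end{equation}

\medskip\noindent\emph{Step 2: the smoothness of $R$.}
For the rest of the proof, functions are defined on the disc $\{z\perp v:\|z\|\le\rho\}$, and $R(z)$ stands for $R(v+z)$. Thus $|R(z_j)|\le2\gamma_j$ and $\|\nabla R(z_j)\|\le\gamma_j$. Let $[G]$ be the Lipschitz constant of $\nabla G$ on the disc. With $\beta:=\sum_{j\in S}q_j\Psi_j$, write $R=R_<+B+U$, where
\[
R_<(z):=\langle PF,\Phi(v+z)\rangle,
\qquad
B(z):=\langle\beta,\Phi(v+z)\rangle,
\qquad
U(z):=\langle QF-\beta,\Phi(v+z)\rangle.
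\]
The function $B$ is convex because $\beta\ge0$. We claim that
\begin{equation}
\label{eq:smooth}
\|\nabla^2R_<\|\lesssim M^{-9}\rho,
\qquad
\|\nabla^3R_<\|\lesssim M^{-9},
\qquad
[B]\lesssim a\delta,
\qquad
[U]\lesssim M^{-3}a\delta.
\end{equation}

The first two bounds follow from Lemma~\ref{lem:kernel}(a). By Lemma~\ref{lem:kernel}(b), for $z'$ in the disc, the function $z\mapsto\langle D\Phi(v+z')h,\Phi(v+z)\rangle$ has seminorm $O(\|h\|)$. The same is true with $Q$ inserted in the inner product. Since $\Psi_j=\int_0^1(D\Phi(v+tz_j)-D\Phi(v))z_j\,dt$, the third bound follows from \eqref{eq:tails}.

For the fourth bound, expand
\[
QF-\beta=-P\beta+\alpha Q\Phi(v)+QD\Phi(v)b+\sum_{i'\ne i}Q\sigma_{i'}(\Phi)+\sum_{j\in S_0}p_jQ\Phi(u_j).
\]
Lemma~\ref{lem:kernel}(a) gives $\|P\beta\|\lesssim s\rho^{-1/2}$, so the first term contributes $O(s/\rho)$ to $[U]$. By Lemma~\ref{lem:kernel}(b), the next two contribute $O(\rho|\alpha|+\|b\|)$. By \eqref{eq:taylor} and Lemma~\ref{lem:kernel}(c), the cluster $i'$ contributes $O(\eta\rho Y_{i'})$. For $j\in S_0$ we have $\angle(v+z,u_j)^2\ge\theta_{ij}^2/2-\rho^2$, so by Lemma~\ref{lem:kernel}(b) this neuron contributes at most
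\[
C\rho p_j\exp(-2N\theta_{ij}^2)\le C\rho p_j(\cos^{2N}\theta_{ij}+\eta).
\]
Here we used $e^{-\theta^2}\le\cos\theta$ for $\theta\le1$, and $e^{-2N}\le\eta$ for $\theta>1$. Adding these bounds and using \eqref{eq:moments} and $\eta r\le1$, we get $[U]\lesssim\sqrt{X/\rho}$. Now \eqref{eq:sizes} gives the claim.

\medskip\noindent\emph{Step 3: the linear term.}
Let $g:=\nabla R(0)$ and $\Lambda:=\nabla^2R_<(0)$. We show that
\begin{equation}
\label{eq:linear}
a|g^\top\bar z|\lesssim X/\sqrt M+\Gamma.
\end{equation}
By \eqref{eq:smooth}, every $j\in S$ satisfies
\[
\|g+\Lambda z_j\|\lesssim\gamma_j+a\delta\|z_j\|+M^{-9}\|z_j\|^2.
\]
Averaging over $S^{\inn}$ with weights $q_j/\bar q$ and using \eqref{eq:tails}, we get
\begin{equation}
\label{eq:average}
\|g+\Lambda\bar z\|\lesssim\Gamma/a+a\delta^2.
\end{equation}
For $j\in S^{\out}$ we have $\delta<\|z_j\|/M$. The last two displays and \eqref{eq:center} then give
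\begin{equation}
\label{eq:outer}
\|\Lambda(z_j-\bar z)\|\lesssim\gamma_j+\frac\Gamma a+\frac{a\|z_j\|^2}{M},
\qquad
\|z_j-\bar z\|\le2\|z_j\|.
\end{equation}

Put $\zeta:=\sum_{j\in S^{\out}}q_j(z_j-\bar z)$, so that $(a+\alpha)\bar z=b-\zeta$. By \eqref{eq:sizes}, \eqref{eq:smooth}, and \eqref{eq:outer},
\[
|b^\top\Lambda b|\lesssim M^{-9}X,
\qquad
|b^\top\Lambda\zeta|\lesssim\|b\|\Big(\Gamma+\frac{as}{M}\Big)\lesssim a\Gamma+\frac{aX}{M}.
\]
Expand $\zeta^\top\Lambda\zeta$ as a sum over pairs. Since $\Lambda$ is symmetric, in each pair we may apply it to the neuron with the smaller $\|z_j\|$. By \eqref{eq:outer}, \eqref{eq:pairs}, and \eqref{eq:tails},
\[
|\zeta^\top\Lambda\zeta|
\lesssim\sum_{\substack{j,j'\in S^{\out}\\ \|z_j\|\le\|z_{j'}\|}}
q_jq_{j'}\Big(\gamma_j+\frac\Gamma a+\frac{a\|z_j\|^2}{M}\Big)\|z_{j'}\|
\lesssim a\Gamma+\frac{aX}{M}.
\]
Hence $a|\bar z^\top\Lambda\bar z|\lesssim\Gamma+X/M$. Since $g^\top\bar z=(g+\Lambda\bar z)^\top\bar z-\bar z^\top\Lambda\bar z$, the bound \eqref{eq:linear} follows from \eqref{eq:center} and \eqref{eq:average}.

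\medskip\noindent\emph{Step 4: the trapezoid identity.}
Consider the Taylor remainders taken from the two ends of each segment $[0,z_j]$:
\begin{align*}
\mathcal T_0(G)&:=\sum_{j\in S^{\inn}}q_j\big(G(z_j)-G(0)-\nabla G(0)^\top z_j\big),\\
\mathcal T_1(G)&:=\sum_{j\in S^{\inn}}q_j\big(G(0)-G(z_j)+\nabla G(z_j)^\top z_j\big).
\end{align*}
By \eqref{eq:tails}, both are $O(Ma\delta^2[G])$. In particular, both are $O(X/M^2)$ for $G=U$. By definition,
\[
\Xi=\mathcal T_0(B+U),
\qquad
\mathcal T_0(B)=\langle\beta^{\inn},\beta\rangle\ge\|\beta^{\inn}\|^2,
\]
where the inequality uses $\Psi_j\ge0$. This proves the first assertion of the lemma. Together with \eqref{eq:smooth}, it also shows that $|\Xi|\lesssim MX$.

The difference of the two remainders is the error of the trapezoid rule:
\[
\mathcal T_0(G)-\mathcal T_1(G)=\sum_{j\in S^{\inn}}q_j\big(2G(z_j)-2G(0)-(\nabla G(0)+\nabla G(z_j))^\top z_j\big).
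\]
It vanishes for quadratic $G$. For $G=R_<$ it is therefore $O(M^{-9}\bar q(M\delta)^3)=O(M^{-6}X)$. Moreover, $\mathcal T_1(B)\ge0$ by convexity. Taking $G=R$, we obtain
\[
-2\bar qR(0)-\bar q\,g^\top\bar z-C\Gamma
\le\mathcal T_0(R)-\mathcal T_1(R)
\le\Xi+CX/M^2.
\]
Insert \eqref{eq:linear} and multiply by $a/\bar q=1+O(M^{-3/2})$. Since $|\Xi|\lesssim MX$, the second assertion follows.
\end{proof}

\begin{lemma}[Lower bound on the threshold]
\label{lem:lower}
Suppose that $2L(W)\le M^{-18}\rho^3$. Then
\[
L(W)\lesssim\sqrt A\,\|\nabla L(W)\|_F.
\]
There is an absolute constant $c>0$ such that gradient descent from $W$ with step $0<\kappa\le c/A$ satisfies $L(W_t)\lesssim A/(\kappa t)$ for all $t\ge1$.
\end{lemma}

By \eqref{eq:parameters}, the hypothesis holds whenever $L(W)$ is at most a small absolute constant times $\lambda$.

\begin{proof}
We may assume $\cE>0$. Put $\xi:=Q\sum_i\beta_i^{\inn}$, so that $\sum_i\Xi_i=\langle\xi,F\rangle$. For $i\ne i'$, Taylor's theorem in both variables and Lemma~\ref{lem:kernel}(c) with $k=4$ give
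\[
|\langle Q\beta_i^{\inn},\beta_{i'}^{\inn}\rangle|\lesssim\eta\rho^{-1}s_is_{i'}\lesssim\eta\sqrt{X_iX_{i'}}.
\]
These cross terms sum to $O(\eta r\cE)=O(\cE/M)$. The first assertion of Lemma~\ref{lem:local} now gives $\|\xi\|^2\le\langle\xi,F\rangle+C\cE/M$. Since $2\langle\xi,F\rangle\le\|\xi\|^2+\cE$, we conclude that
\[
\sum_i\Xi_i\le(1+C/M)\cE.
\]
Insert the second assertion of Lemma~\ref{lem:local} in \eqref{eq:energy}, and use $|R(u_j)|\le\gamma_j$. The result is
\[
\cE\le\Big(\frac12+\frac{C}{\sqrt M}\Big)\cE+C\sum_jp_j\gamma_j.
\]
For large $M$, this gives $\cE\lesssim\sum_jp_j\gamma_j$. Also $\|W\|_F^2=\sum_jp_j=A+T_0\le2A$. The gradient inequality follows from Cauchy--Schwarz and \eqref{eq:gradient}.

For gradient descent, let $\widetilde K(w,w'):=\|w\|\|w'\|K(w,w')$. Up to an additive constant,
\[
L(W)=\frac12\sum_{j,j'}\widetilde K(w_j,w_{j'})-\sum_{j,i}a_i\widetilde K(w_j,v_i).
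\]
The kernel $\widetilde K$ is homogeneous of degree two in each variable. By Lemma~\ref{lem:kernel}(b) and \eqref{eq:derivatives}, it satisfies $\|D_w^2\widetilde K\|\lesssim\|w'\|^2$ and $\|D_wD_{w'}\widetilde K\|\lesssim\|w\|\|w'\|$. Hence $\|\nabla^2L\|\lesssim\|W\|_F^2+A$ wherever no neuron vanishes. Since $\nabla L$ is continuous, it is $O(A)$-Lipschitz on the ball $\|W\|_F\le2\sqrt A$.

Under the hypothesis, $\|W\|_F^2\le2A$ and $\|\nabla L\|_F\le2\|W\|_F\sqrt{\cE}$, so one step stays in this ball when $c$ is small. By induction, the hypothesis holds at every iterate, and
\[
L(W_{t+1})\le L(W_t)-\frac\kappa2\|\nabla L(W_t)\|_F^2\le L(W_t)-\frac{\kappa}{CA}L(W_t)^2.
\]
Thus $1/L(W_t)$ increases by at least $\kappa/(CA)$ at each step, as long as the loss is positive.
\end{proof}

\begin{lemma}[Upper bound on the threshold]
\label{lem:upper}
Let $r\ge2$ and $0<\Delta\le1/2$. There is a $\Delta$-separated teacher in $\R^r$ with $r$ neurons and all $a_i=1$ such that, for every $m\ge r$, the loss has a critical point with no zero neuron and
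\[
0<L(W)\lesssim\lambda.
\]
\end{lemma}

\begin{proof}
We first find a teacher that is approximated with loss $O(\lambda)$ by a student with one neuron fewer. It suffices to do this with at most $r$ teacher neurons. Additional neurons can be placed on new coordinate axes and copied by the student.

If $r<400$, take $v_1,v_2$ at angle $\Delta$ and the student $|(v_1+v_2)^\top x|$. The residual vanishes outside a double wedge of probability $\Delta/\pi$. Inside the wedge it is at most $2\Delta$ times the norm of the projection of $x$ onto the plane of $v_1,v_2$. Hence $L\lesssim\Delta^3\lesssim\lambda$.

Now let $r\ge400$, $k:=\lfloor\log_{400}r\rfloor$, and $J:=162^k$. For $k<l\le2k$, define $\theta_l\in(0,\pi/2)$ by $\cos\theta_l=\exp(-l\Delta^2/k)$. Then $\Delta\le\theta_l\le2\Delta$. Take orthonormal vectors $e_0$ and $e_{l,\nu}$ for $1\le\nu\le J$. The teacher neurons are $e_0$ and
\[
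v_{l,\nu}^\pm:=\cos\theta_l\,e_0\pm\sin\theta_l\,e_{l,\nu}.
\]
There are $1+2kJ\le400^k\le r$ of them. The vectors $v_{l,\nu}^+$ and $v_{l,\nu}^-$ make an angle $2\theta_l\in[2\Delta,2]$, and all other inner products lie in $[0,\cos\Delta]$. So the teacher is $\Delta$-separated.

Define coefficients $\mu_l$ by
\[
\chi(y):=\sum_{j=0}^{k-1}\binom{2k}{j}(1-y)^jy^{2k-j}=\sum_{l=k+1}^{2k}\mu_ly^l.
\]
They satisfy $\sum_l|\mu_l|\le\sum_j\binom{2k}{j}2^j\le9^k$. For $0\le y\le1$, Markov's inequality gives
\[
0\le1-\chi(y)=\Pr[\mathrm{Bin}(2k,1-y)\ge k]\le\min\{1,2(1-y)\}.
\]
The student omits $e_0$ and gives each $v_{l,\nu}^\pm$ the weight $1+\mu_l/(2J)>0$.

To compute its loss, write
\[
\frac12\big((v_{l,\nu}^+)^{\otimes n}+(v_{l,\nu}^-)^{\otimes n}\big)=\cos^n\theta_l\,e_0^{\otimes n}+\zeta_{l,\nu}.
\]
The tensor $\zeta_{l,\nu}$ is a combination of products of $e_0$ and $e_{l,\nu}$ that contain $e_{l,\nu}$ at least twice. These tensors are orthogonal to one another and to $e_0^{\otimes n}$, and
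\[
\|\zeta_{l,\nu}\|^2\le\Pr[\mathrm{Bin}(n,\sin^2\theta_l)\ge2]\le\min\{1,4n\Delta^2\}^2.
\]
Since $\sum_l\mu_l\cos^n\theta_l=\chi(e^{-n\Delta^2/k})$, we have
\[
T_n=\big(\chi(e^{-n\Delta^2/k})-1\big)e_0^{\otimes n}+\sum_{l,\nu}\frac{\mu_l}{J}\zeta_{l,\nu},
\]
and therefore
\[
\|T_n\|^2\le\min\{1,2n\Delta^2/k\}^2+\frac{81^k}{J}\min\{1,4n\Delta^2\}^2.
\]
For every $t>0$, splitting at $n=1/t$ shows that $\sum_nc_n\min\{1,nt\}^2\lesssim t^{3/2}$. Hence
\[
L\lesssim\Delta^3k^{-3/2}+2^{-k}\Delta^3\lesssim\lambda.
\]

It remains to produce a critical point. At width $r-1$ the loss is coercive, since $T_0=\|W\|_F^2-A$. So it has a minimizer, whose loss is $O(\lambda)$. To see that this loss is positive, view $T_{2N}$ as an operator on $(\R^d)^{\otimes N}$. Its teacher part has rank $r$ by Lemma~\ref{lem:gram}, while its student part has rank at most $r-1$. The minimizer is not zero, because copying one teacher neuron has smaller loss than $W=0$.

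Discard the zero neurons of the minimizer. As in Fukumizu and Amari~\cite{fa00}, replace one remaining neuron $w$ by $\ell$ copies of $w/\sqrt\ell$, with $\ell$ chosen to reach width $m$. The function $f_W$ is unchanged, and \eqref{eq:gradient} shows that the gradient is still zero.
\end{proof}

For $r\ge400$, the residual of the explicit student above has the form $\sum_iD\Phi(v_i)h_i$, with each $h_i$ a multiple of $v_i$ and $\|h\|\ge1$. Hence $\lambda_{\min}(H)\lesssim\lambda$ for this teacher, and the eigenvalue bound of Lemma~\ref{lem:gram} is also optimal.

\section{Positive versus Signed Output Weights}
\label{sec:signed}

Now fix arbitrary signs $\epsilon_i^*,\epsilon_j\in\{-1,1\}$, and let
\[
f_*(x):=\sum_{i=1}^r\epsilon_i^*a_i|v_i^\top x|,
\qquad
f_W(x):=\sum_{j=1}^m\epsilon_j\|w_j\|\,|w_j^\top x|.
\]
The tensors $T_n$ carry the same signs. When $m=r$, a rank count replaces positivity.

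\begin{lemma}[Signed networks of equal width]
\label{lem:signed}
If $m=r$, then Lemma~\ref{lem:lower} holds for every choice of signs.
\end{lemma}

\begin{proof}
Assume $\cE\le M^{-18}\rho^3$. We first show that $S_0$ is empty and that each cluster contains exactly one neuron.

Since $\sum_{N\le n\le2N}c_{2n}\gtrsim\rho^3$, there is an $n\in[N,2N]$ with $\|T_{2n}\|\lesssim M^{-9}$. View $T_{2n}=\Sigma-\Sigma_*$ as the difference of a student operator and a teacher operator on $(\R^d)^{\otimes n}$. Let $\mathcal V$ be the span of the $v_i^{\otimes n}$. By Lemma~\ref{lem:gram}, $\mathcal V$ has dimension $r$, and $\Sigma_*$ maps it to itself with $\|\Sigma_*\xi\|\ge\|\xi\|/2$. So $\Sigma\mathcal V$ has dimension $r$, and its unit vectors lie within $O(M^{-9})$ of $\mathcal V$.

The space $\Sigma\mathcal V$ is contained in the span of the $u_j^{\otimes n}$, and there are at most $r$ of these. Hence there are exactly $r$, they are linearly independent, and every $\zeta$ in their span satisfies
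\begin{equation}
\label{eq:span}
\sum_i\langle\zeta,v_i^{\otimes n}\rangle^2\ge(1-C/M)\|\zeta\|^2.
\end{equation}

Take $\zeta=u_j^{\otimes n}$. Every teacher neuron other than the nearest one, $v_i$, makes an angle at least $\Delta/2$ with $u_j$. Together they contribute at most $r\eta$ to \eqref{eq:span}. Thus $\cos^{2n}\theta_{ij}\ge1/2$, which gives $\tan^2\theta_{ij}\le1/N$. So $S_0$ is empty.

Suppose that $j\ne j'$ both lie in $S_i$, and take $\zeta=(v_i+z_j)^{\otimes n}-(v_i+z_{j'})^{\otimes n}$. This tensor is orthogonal to $v_i^{\otimes n}$, and $\|\zeta\|\ge\sqrt n\,\|z_j-z_{j'}\|>0$. For $i'\ne i$, Lemma~\ref{lem:kernel}(c) shows that
\[
z\longmapsto\langle v_i+z,v_{i'}\rangle^n=(1+\|z\|^2)^{(n-1)/2}K_n(v_i+z,v_{i'})
\]
is $O(\eta\sqrt n)$-Lipschitz on the disc $\{z\perp v_i:\|z\|\le\rho\}$. The left side of \eqref{eq:span} is then $O(r\eta^2\|\zeta\|^2)$, a contradiction. So each cluster contains exactly one neuron.

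When treating cluster $i$, multiply both networks by the sign of its student neuron. The weight $a_i$ may become $-a_i$, but the proof of Lemma~\ref{lem:cluster} does not use its sign. That proof uses positivity only among the neurons of $S_i\cup S_0$ and in the bound on the weight of $S_0$. Both uses are now trivial, so the lemma holds. It gives $|\alpha_i|\lesssim M^{-9}$, which forces each student neuron to have the sign of its teacher neuron. It also gives $\sum_jp_j\le2A$.

The proof of Lemma~\ref{lem:local} bounds the other clusters only in absolute value, so it applies to $\epsilon_i^*F$. The proof of Lemma~\ref{lem:lower} then applies with $\xi:=Q\sum_i\epsilon_i^*\beta_i^{\inn}$ and with the signs inserted in \eqref{eq:energy} and in the expansion of $L$.
\end{proof}

For signed students with $m>r$, neurons of opposite signs can cancel. Our argument does not cover that case.

\section{Absolute Value versus ReLU}
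\label{sec:relu}

Let $t_+:=\max\{t,0\}=(|t|+t)/2$. Consider the teacher $\sum_ia_i(v_i^\top x)_+$ and the student
\[
h^\top x+\sum_j\|w_j\|(w_j^\top x)_+,
\]
where the skip connection $h\in\R^d$ is trained together with $W$. Even and odd functions are orthogonal, so the loss is
\[
\widetilde L(W,h)=\frac14L(W)+\frac12\|\nabla_h\widetilde L\|^2,
\qquad
\nabla_h\widetilde L=h+\frac12\sum_j\|w_j\|w_j-\frac12\sum_ia_iv_i.
\]
Hence $(W,h)$ is critical for $\widetilde L$ exactly when $\nabla_h\widetilde L=0$ and $W$ is critical for $L$. The critical values of $\widetilde L$ are those of $L$ divided by four, so the least positive one again has order $\lambda$ in the worst case. Moreover,
\[
\|\nabla L\|_F\lesssim\|\nabla_W\widetilde L\|_F+\|W\|_F\|\nabla_h\widetilde L\|.
\]
Lemma~\ref{lem:lower} therefore gives $\widetilde L\lesssim A\|\nabla\widetilde L\|$ whenever $\widetilde L$ is at most a small absolute constant times $\lambda$.

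Without the skip connection, no positive threshold can depend only on $r$ and $\Delta$. The reason is that reversing a set of neurons with zero weighted sum does not change a ReLU network, as noted in~\cite{zgj21}. Take three unit vectors in the plane with $v_1+v_2+v_3=0$, so that $\Delta=\pi/3$. Give them the weights $(1+\varepsilon,1,1)$, and let $m=3$ and $W^\circ:=(-v_1,-v_2,-v_3)$. For $\varepsilon=0$, the loss at $W^\circ$ is zero.

Fix a small closed ball around $W^\circ$, and suppose that some $W$ in it has zero loss. Comparing the kinks of the even parts gives $w_i=-\sqrt{a_i}\,v_i$. Comparing the odd parts then gives $\sum_ia_iv_i=0$, which means $\varepsilon=0$ and $W=W^\circ$. In particular, for $\varepsilon=0$ the loss is bounded away from zero on the boundary of the ball. For small $\varepsilon>0$, the minimum over the ball is therefore attained in the interior. It is positive, and it tends to zero with $\varepsilon$. So there are spurious local minima of arbitrarily small loss with $r=3$ and $\Delta=\pi/3$.

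For orthonormal ReLU teachers, Arjevani and Field~\cite{af21} found spurious minima whose loss decays like $1/r$. In the model above, a linear skip connection rules out critical values of that size for large $r$.

\end{document}
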